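# Sample Complexity of Decentralized Non-Convex Optimization with Data Reuse: Near-Tight Bounds in Every Dimension for Polynomial-Query Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced decentralized methods such as DoCoM find an $\epsilon$-stationary point from $O(\epsilon^{-3})$ samples. This is called optimal because of a lower bound on oracle calls, but an agent can store a sample and query it many times. This paper determines how many samples are needed in each dimension $d$, up to a factor $\epsilon^{-o(1)}$, for algorithms that make $\mathrm{poly}(1/\epsilon)$ value and gradient queries. Problem constants are normalized to one. Under mean-square smoothness and bounded variance, the answer is $\min\{d\epsilon^{-2},\epsilon^{-3}\}$. For Lipschitz and smooth sample losses, it is $\min\{\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2},\epsilon^{-3}\}$. The main result is the lower bound, which holds for any number of agents with unlimited communication. It is attained, with linear speedup, by up to $1/\epsilon$ agents.

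## 1 Introduction

In decentralized learning, agents minimize a shared objective using local data and messages to their neighbors. Data is often the resource that is hardest to replace. GT-HSGD (Xin et al., 2021) needs $O(\epsilon^{-3})$ samples to leading order. DoCoM (Yau & Wai, 2023) and MoTEF-VR (Islamov et al., 2024) keep this rate under compressed communication.

The rate matches the lower bound of Arjevani et al. (2023). However, that bound counts oracle calls, and its dimension grows polynomially in $1/\epsilon$. It does not say how much data a model of a given size needs when training runs for many epochs. This leads to the question:

> *In dimension $d$, how many samples does a network need if it may reuse them? For which $d$ is the sample complexity of DoCoM optimal?*

Our answers concern algorithms with polynomially many value and gradient queries.

- Under the assumptions of DoCoM, $\epsilon^{-3+o(1)}$ samples are necessary as soon as $d\ge\epsilon^{-1}$. Below that dimension the complexity is $d\epsilon^{-2\pm o(1)}$.
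- For Lipschitz and smooth losses the threshold is $d\approx\epsilon^{-3}$, where the numbers of parameters and samples meet. Throughout $\epsilon^{-1}\le d\le\epsilon^{-3}$, we prove the lower bound $\sqrt d\,\epsilon^{-3/2+o(1)}$.
- The proof simulates an adaptive adversary with hidden memory inside one smooth function, reusing the same coordinates in every round.

**Table 1.** Total samples needed by polynomial-query algorithms, up to $\epsilon^{\pm o(1)}$.

| Losses | $d\le\epsilon^{-1}$ | $\epsilon^{-1}\le d\le\epsilon^{-3}$ | $d\ge\epsilon^{-3}$ |
|---|---|---|---|
| Mean-square smooth, bounded variance | $d\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| Lipschitz and smooth | $\epsilon^{-2}$ | $\sqrt d\,\epsilon^{-3/2}$ | $\epsilon^{-3}$ |

**Related Works.** Arora et al. (2023) pointed out the gap between sample and oracle lower bounds for stationarity. They, and Tran & Cutkosky (2022), obtained $\sqrt d\,\epsilon^{-3/2}$ as an upper bound for private empirical stationarity. Chen et al. (2026) allow sample reuse, but bound the total number of queries. Bounds of order $d\epsilon^{-2}$ are familiar from uniform convergence (Foster et al., 2018).

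Our adversary follows the interactive fingerprinting attacks of Hardt & Ullman (2014) and Steinke & Ullman (2015), which detect overused samples and make them useless. Here the attack must also survive an algorithm that rewinds it. Hiding directions by randomness follows Carmon et al. (2020), and embedding a computation in a landscape is in the spirit of Fearnley et al. (2022). We use the query hardness of Brouwer fixed points (Hirsch et al., 1989; Babichenko, 2016).

The upper bounds are included to show tightness. They combine noise addition for adaptive data analysis (Dwork et al., 2015), reweighting in the style of Hardt & Rothblum (2010), and the momentum estimator of Cutkosky & Orabona (2019).

**Notations.** $\|\cdot\|$ is the Euclidean norm, and $\tilde O$ hides polylogarithmic factors. We fix a smooth nondecreasing function $\varphi$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi=1$ on $[1,\infty)$.

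## 2 Problem Setup & Background

Agent $i$ draws independent samples $\xi\sim\mathcal D_i$. The goal is to tackle
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E f_i(x;\xi),\qquad f(0)-\inf f\le1 .$$
Sample gradients are unbiased. We consider two conditions, and the second implies the first.

**Assumption 1.** For all $i,x,y$, we have $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|^2\le\|x-y\|^2$ and $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le1$.

**Assumption 2.** Every $f_i(\cdot\,;\xi)$ is $1$-Lipschitz and has a $1$-Lipschitz gradient.

An algorithm accesses its samples only through *queries*. A query names a stored sample and a point, and returns the value and gradient of that sample's loss. Randomization, memory, other computation and communication are unrestricted. The algorithm *succeeds* if its output satisfies $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$.

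## 3 Main Results

Put
$$m_1=\min\{d\epsilon^{-2},\epsilon^{-3}\},\qquad m_2=\min\{\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2},\epsilon^{-3}\}.$$

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $q\ge1$, and let $\epsilon\le\epsilon_0(\gamma,q)$. Let $n,d\ge1$ and $\mathsf a\in\{1,2\}$. Every algorithm with at most $\epsilon^{-q}$ queries and at most $\epsilon^\gamma m_{\mathsf a}$ samples in total fails on some instance satisfying Assumption $\mathsf a$. All agents in this instance have the same distribution.*

**Theorem 2.** *Let $n\le1/\epsilon$. Under Assumption $\mathsf a$, some algorithm succeeds with $\tilde O(m_{\mathsf a}/n)$ samples per agent and $\tilde O(\epsilon^{-9})$ queries.*

**Impacts of Network Topology and Compressor.** Theorem 1 holds even if a server has all the samples. The methods of Theorem 2 run on any connected graph with any contractive compressor. Thus neither affects the sample complexity. We do not optimize the number of communication rounds.

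**Scope.** The proof of Theorem 1 needs the query bound. It does not cover estimators that can inspect each sample loss everywhere.

## 4 Proof of Theorem 1

A bar denotes an average over $j\in[N]$.

**Proposition 3.** *Fix $A\ge1$ and let $b$ be a sufficiently large integer. Let $T=b^J$ for an integer $1\le J\le A$, let $1\le\sigma\le b^A$, and put $N=\lceil T\sigma^2\rceil$. There are random functions $F_1,\dots,F_N$ in dimension at most $b^3T\sigma^2$ such that:*

1. *Each $F_j$ and its gradient are $\sigma b^2$-Lipschitz, and $\bar F(0)-\inf\bar F\le bT$.*
2. *Fix $S\subset[N]$ with $|S|\le N/b^2$. Any algorithm that evaluates $(F_j,\nabla F_j)_{j\in S}$ at $b^A$ points outputs a point with $\|\nabla\bar F\|>b^{-2}$ with probability at least $0.9$.*

*Proof of Theorem 1.* First consider $\frac12\sqrt{1+x_1^2}-\frac12\xi x_1$, where $\xi\in\{\pm1\}$ has mean $\pm10\epsilon$. An $\epsilon$-stationary point reveals the sign of the mean, so $\Omega(\epsilon^{-2})$ samples are needed. Put $b=\lceil\epsilon^{-\gamma/15}\rceil$. This example settles $\mathsf a=1$ when $d<b^4$, and $\mathsf a=2$ when $d<1/\epsilon$.

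Otherwise, let a sample loss be $\alpha F_j$, with $j$ uniform, with probability $\pi$, and zero with probability $1-\pi$. Let $T$ be the largest power of $b$ not exceeding $\min\{d,1/\epsilon\}/b^3$. Take $\alpha=\epsilon b^2/\pi$, where

- for $\mathsf a=1$: $\sigma=1$ and $\pi=\epsilon^2b^8$;
- for $\mathsf a=2$: $\sigma=\min\{\sqrt{d\epsilon},1/(\epsilon b^4)\}$ and $\pi=\epsilon\sigma b^4$.

Part 1 gives Assumption $\mathsf a$ and the gap condition, and the dimension is at most $d$. We have $\epsilon^\gamma m_{\mathsf a}\le m_{\mathsf a}/(20b^{14})\le N/(10b^2\pi)$. By Markov's inequality, the set $S$ of sampled indices has size at most $N/b^2$ with probability at least $0.9$. Part 2 then gives $\|\nabla f(\hat x)\|>\epsilon$ with probability at least $0.8$. Some fixed instance does at least as badly. ∎

**Plan.** Call the indices $j$ *members*, and call $j\notin S$ *unseen*. The functions encode a game of $T$ rounds. Each round charges a small fee, and pays for finding a fresh direction that members see through noise. A member whose payoff strays from the rest is silenced. After $T$ rounds the game resets, and this creates a stationary point only if the payoff is at least comparable to the fees. With few samples, it cannot be.

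The state is kept as a random codeword in reusable registers. Digitizing an input must create extra stationary points, and Lemma 4 makes them hard to find. A hierarchy of registers keeps gradients bounded while payoffs grow.

Throughout, $r=\lceil\log^2b\rceil$, $\eta=2^{-r}$, $k=b^2N$, $H=2J+5$ and $G_i=21b^i$. The fee is $\omega=r^{-5}$. Constants may depend on $A$. Note that $\eta$ is smaller than every fixed power of $1/b$.

### 4.1 Two Smoothing Tools

**Lemma 4 (sparse rounding).** *Let $p\le\mathrm{poly}(b)$. There is a random smooth map $Z\mapsto(c_K(Z))_K$ from $\mathbb R^p$ to nonnegative weights, of total at most one, on finite sets $K\subset\eta^2\mathbb Z^p$, such that:*

*(a) Each $Z$ has a chain of at most $r$ nested nonempty sets, within $\ell_\infty$-distance $\eta^2$ of $Z$, such that all other weights vanish near $Z$. The first two derivatives, as maps into $\ell_1$, are at most $\exp(\tilde O(1))$.*

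*(b) Suppose an algorithm adaptively sees the chain and the germ of the map at $\mathrm{poly}(b)$ points. It finds $Z$ with $\max_Kc_K(Z)<1/(3r^2)$ with probability at most $1/100$.*

*Proof.* Babichenko (2016) gives constants $\lambda,\epsilon_B,c>0$ with the following property. Finding $x$ with $\|G(x)-x\|_\infty\le\epsilon_B$, with probability $2/3$ for every $G:[0,1]^r\to[0,1]^r$ that is $\lambda$-Lipschitz in $\ell_\infty$, takes $2^{cr}$ randomized queries.

Round $G$ at the vertices of a Kuhn triangulation of small constant mesh. Let $\tilde G(x)$ average these values with weights proportional to $(t-\frac1{2r+2})_+$, where $t$ is the barycentric coordinate. Then $\|\tilde G-G\|_\infty\le\epsilon_B/2$, and $\tilde G$ is $\mathrm{poly}(r)$-Lipschitz. Also, $r+1$ queries determine $\tilde G$ within distance $1/\mathrm{poly}(r)$ of $x$. There are finitely many $\tilde G$, and solutions can be checked. So repetition and the minimax theorem give a law for $\tilde G$ under which $\mathrm{poly}(b)$ queries find an $\epsilon_B/2$-fixed point with probability at most $1/100$.

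*Removing one atom.* For $r<m\le r^2$ and $x\in[0,1]^m$, let $x'$ be $(4mx_i-1)_{i\le r}$ clipped to $[0,1]^r$. Form the probability vector whose first $r$ entries are $(1+\tilde G_i(x'))/(4m)$ and whose other entries are equal. Let $g(x)$ be this vector when $\min x_i\ge1/(8m)$, and the uniform vector when $\min x_i\le1/(16m)$. Interpolate linearly in between. All entries of $g(x)$ are at least $1/(4m)$.

Now let $x$ be a subprobability vector with at most $m$ atoms in an ordered set. If it has exactly $m$ atoms, subtract $t\,g(x)$, where $t=\min_ix_i/g_i(x)$. In either case, divide by the larger of the remaining mass and $\beta=\epsilon_B/(16r^2)$. The result has fewer than $m$ atoms. Since $t\le4m\min x_i$, this operation is $\mathrm{poly}(r)$-Lipschitz, even across changes of support.

A probability vector stays a probability vector unless $1-t<\beta$. In that case $\|x-g(x)\|_1<2\beta$, so $x'$ is an $\epsilon_B/2$-fixed point of $\tilde G$.

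*Rounding $Z$.* Represent each coordinate by linear weights on its two grid neighbors. Merge coordinates along a binary tree. At each node, take the product measure and apply the operation above for $m=r^2,\dots,r+1$. The result $x(Z)$ has at most $r$ atoms and is $\exp(\tilde O(1))$-Lipschitz.

Let $c'_K(Z)$ be the length of the set of $t>0$ with $\{x(Z)>t\}=K$. The nonempty level sets form the chain. If $x(Z)$ has mass one, some $c'_K\ge r^{-2}$. Define $c_K$ by mollifying $(c'_K-1/(2r^2))_+$ at a sufficiently small radius $\exp(-\tilde O(1))$. This gives (a).

The map $\tilde G$ is consulted only when all $m$ atoms exceed $1/(16m)$. Hence, on the mollification ball, it is consulted only near the points that arise in the computation at $Z$. So $\mathrm{poly}(b)$ queries determine the germ, and (b) follows. ∎

The next lemma is used to remove the large derivatives in Lemma 4.

**Lemma 5 (folding).** *For $R\ge2$, there is a map $E$ from the ball $B_R\subset\mathbb R^p$ to the unit ball in dimension $O(p\log R)$. There are also cutoffs $\chi,\chi'$ with values in $[0,1]$, and a map $U$ defined near the support of $\chi'$, such that $U(E(Z))=Z$, $\chi(E(Z))=1$, and $\chi'=1$ wherever $\chi>0$. All four maps have first and second derivatives $O(1)$.*

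*Proof.* Let $\phi$ be the feature map of the kernel $e^{-\|Z-Z'\|^2/2}$. Its derivatives up to order four have norm $O(1)$, and $D\phi$ is an isometry. On $B_{R+3}$ we may truncate it to finitely many coordinates, with arbitrarily small error.

Consider all vectors $\phi(Z)-\phi(Z')$ and $D^l\phi(Z)[v_1,\dots,v_l]$, where $l\le3$, the $v_i$ are unit vectors and $Z,Z'\in B_{R+3}$. This bounded set is a finite union of Lipschitz images of sets of radius $O(R)$ in $\mathbb R^{O(p)}$. Dudley's bound gives it Gaussian complexity $O(\sqrt{p\log R})$. By the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1), some matrix $\Pi$ with $O(p\log R)$ rows preserves all these norms up to a small additive constant.

Put $E=\Pi\phi/2$. It has three bounded derivatives, and $\|E(Z)-E(Z')\|\ge c\min\{1,\|Z-Z'\|\}$. Let $y$ be within a small constant of $E(B_{R+2})$. All minimizers of $\|E(\cdot)-y\|^2$ then lie in a small ball on which this function is strongly convex. Let $U(y)$ be the unique minimizer. The implicit function theorem bounds its first two derivatives. Take $\chi,\chi'$ to be nested cutoffs of $\|y-E(U(y))\|^2$ and $\|U(y)\|$. ∎

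### 4.2 Labels and Decoding

There are registers $X_0,\dots,X_J\in\mathbb R^k$, and $X_i$ has *level* $i$. Section 4.3 gives a fixed list of $O(T)$ *writes* to them, numbered $w=1,2,\dots$. A *label* $v$ consists of:

- a write number $w$ and a level $i$;
- a *record* $(C,(Y_j,p_j,g_j,o_j)_{j\le N})$ with entries in $\eta\mathbb Z$, where $|C|,|Y_j|\le b\sigma T$, $|p_j|\le50\sigma b^i$ and $g_j,o_j\in[0,H]$;
- two sets $\mathrm{own}(v)$ and $\mathrm{par}(v)$, each of at most $r$ *tags* in $\{0,1\}^r$.

Here $Y_j$ is the total payoff, $p_j$ is the payoff in the current run, and $C$ is a center chosen by the algorithm. The number $g_j$ is a warning raised in the current run, and $o_j$ is an inherited warning. Put $h_j=\max\{g_j,o_j\}$. Member $j$ is *intact* in $v$ if $h_j(v)<H_w:=H-w\sqrt\eta$. Let $\alpha_{j,v}$ be the indicator of this.

Each label receives an independent uniform unit *codeword* $e_v\in\mathbb R^k$. There are $\exp(\tilde O(N))$ labels. So with probability $1-o(1)$, all inner products of distinct codewords are at most $b^{-1/3}$ in absolute value. If this fails, set all $F_j=0$.

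Each level-0 label also receives data
$$z_{j,v}=\mu_v+\sigma\zeta_{j,v},\qquad \mu_v,\zeta_{j,v}\sim\mathcal N(0,I_k/k)\ \text{independently}.$$
*Discard* a label if $\bar p>G_i$, if $\|\mu_v\|>3/2$, or if the matrix $(\zeta_{j,v})_j$ has operator norm above $2$.

To *decode* a value $X$ of a register, with $\|X\|\le10$, consider the undiscarded labels of the latest write to that register. Add a symbol $\bot$ with zero record. Put $t_v=20r^2\langle X,e_v\rangle$ and
$$\theta_v=\varphi(t_v-1),\qquad\theta_\bot=\prod_v(1-\varphi(t_v-5)),$$
$$\lambda_v\propto\varphi(t_v-2),\qquad\lambda_\bot\propto\prod_v(1-\varphi(t_v-3)).$$
The weights $\lambda$ are normalized to sum to one, and the normalizer is at least one. Let $\mathcal A$ contain each $v$, and $\bot$, independently with probability $\theta$. Anything with positive $\lambda$ always belongs to $\mathcal A$. Call $\mathcal A$ *broken* if it contains $\bot$, or two labels (possibly equal) with disjoint $\mathrm{par}$.

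The decoded $C,Y,p,o$ are the $\lambda$-averages of the records. The decoded $g_j$ is the expectation of the quantity that equals $H$ if $\mathcal A$ is broken, and $\max_{v\in\mathcal A}g_j(v)$ otherwise. A label or decoded register is *void* if $g\equiv H$.

Superscript $i$ denotes values decoded from $X_i$. With $\mathcal A^i$ and $\mathcal A^{i+1}$ independent, let $P^i$ be the probability that $\mathrm{par}(v)\cap\mathrm{own}(v')=\emptyset$ for some labels $v\in\mathcal A^i$ and $v'\in\mathcal A^{i+1}$. Set $P^J=0$, and define
$$\psi_i(g)=\varphi(g-2i-1),\qquad u_j^i=(1-\psi_i(g_j^i))(1-\psi_i(HP^i)).$$
By near-orthogonality, only $O(r^4)$ labels have $t_v>1$. Thus every decoded quantity has two derivatives bounded by $\tilde O(1)$ times its range.

### 4.3 The Game

The program writes to $X_J$ the *initial label*, which has zero record and $\mathrm{par}=\{0\}$. It then executes Run($J$) and resets.

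- Run($0$) is one *round*: Play, then Center.
- Run($i$), for $i\ge1$, repeats the following $b$ times: Spawn, Run($i-1$), Commit.

Level $J$ is *live* throughout. Level $i-1$ is live from a Spawn to the matching Commit. The loss of member $j$ is
$$L_j=\omega\cdot\#\{\text{rounds begun}\}+\sum_{i\ \mathrm{live}}\big(-p_j^i+W_i(1-u_j^i)\big).$$

Each operation other than Spawn first opens an *input* variable and adds a *cost* to $L_j$. Every operation ends with a write, which removes the cost and applies a *rule* to the decoded values. Fields not mentioned keep their decoded values.

**Play** (level 0, input $a\in\mathbb R^k$). Let $q_j=\sum_v\lambda_v\alpha_{j,v}z_{j,v}$, so that $\|q_j\|\le4\sigma$ and $\|\bar q\|\le2$. The cost is $\|a\|^2-\langle a,q_j\rangle$, and the fee is added with it. The rule adds $\langle a,q_j\rangle$ to $Y_j$ and $p_j$.

**Center** (level 0, input $c\in\mathbb R$). Let $R_0=H+25$. Let $y_j$ be the $\lambda$-average of the numbers $Y_j(v)-C(v)$, each clipped to $[-R_0,R_0]$. The cost is $W_0u_j^0(y_j-R_0c)^2$. The rule sets $C\leftarrow C+R_0c$, and then $g_j\leftarrow\max\{g_j,\min\{|Y_j-C|,H\}\}$.

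**Spawn** (level $i$). The rule rewrites $X_i$ with its decoded record. It also writes to $X_{i-1}$ the record with the same $Y$ and $C$, with $p=g=0$ and $o=h^i$.

**Commit** (level $i$, input $\kappa\in\mathbb R$). The cost is
$$-W_{i-1}(1-u_j^{i-1})+16G_{i-1}\kappa^2+16(1-\kappa)^2W_i\big(\psi_i(g_j^{i-1})+\psi_i(HP^{i-1})\big).$$
With $\kappa_l=1-\varphi(4\kappa-l)$ for $l=1,2$, the rule writes to $X_i$
$$(Y,C)\leftarrow\kappa_1(Y,C)^{i-1}+(1-\kappa_1)(Y,C)^i,\qquad p\leftarrow p^i+\kappa_1p^{i-1},$$
$$g\leftarrow\max\{g^i,\ \kappa_2g^{i-1},\ \kappa_2HP^{i-1}\}.$$
Thus $\kappa=0$ keeps the finished run and $\kappa=1$ undoes it. Note that $\kappa_1>0$ implies $\kappa_2=1$.

The coefficients $W_i$ follow a fixed schedule. Each ends Run($i$) at $32G_i$. While live, it decreases by:

- $1$ at each Play input;
- $2W_0R_0^2$ at each Center input and each Center write, if $i\ge1$;
- $32G_{i'-1}$ at each Commit input of level $i'\le i$.

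Hence $W_i=O(b^i)$.

**Tables.** A write of level $i$ reads the vector $Z$ formed by the live registers of level at most $i$ and the open input. Give each grid point an independent uniform tag, separately for each write. For a set $K$, apply the rule at its lexicographically first point, then round and clip the result to a record.

This defines a label $v(K)$, whose $\mathrm{own}$ is the set of tags of $K$. Its $\mathrm{par}$ is copied from the level-$i$ label with the largest $t_v$ at that point if this $t_v\ge4$, and is empty otherwise. Ties are broken by tags. The level-$(i-1)$ label of a Spawn has $\mathrm{par}=\mathrm{own}$. For each register written, put
$$\mathrm{Tab}(Z)=\sum_Kc_K(Z)\,e_{v(K)}.$$
Rules are $\mathrm{poly}(b)$-Lipschitz. So intersecting sets give records within $O(\eta)$ of each other.

### 4.4 The Hard Functions

We turn the program into a sequence of losses starting at $0$. Consecutive losses form a *transition*, whose level is that of its operation. Opening an input is one transition. The reset is one transition of level $J$, to the constant $\omega T/2$.

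A *copy* passes from a loss $D$ to a loss $D'$ through a map $\Phi$ into unused registers $Z'$. It consists of three transitions:
$$D\ \to\ D+M\|Z'-\Phi\|^2\ \to\ D'+M\|Z'-\Phi\|^2\ \to\ D'.$$
At level $i$, take $M=\tilde O(\sigma b^i)$ large enough to make the third expression convex in $Z'$. The initial write is a copy with constant $\Phi$.

Every other write is a sequence of copies. Split the loss as $L_j^>+V_j(Z)$, where $L_j^>$ contains the fee and the terms of levels above $i$. The part $V_j$ may also depend on $X_{i+1}$. Let $M'=O(\sigma b^i)$ bound this part both before and after the write.

Choose $\ell=\tilde O(1)$ so that $2^\ell$ exceeds the derivative bounds of Lemma 4. Apply Lemma 5 with $R=2^{\ell+4}$. For $0\le l\le\ell$ and an auxiliary register $y$, put $Z_l=2^{-l}U(y)$ and
$$\chi_l=\chi(y)(1-\varphi(\|Z_l\|-6)),\qquad\chi'_l=\chi'(y)(1-\varphi(\|Z_l\|-7)),$$
$$D_{l,j}=L_j^>+M'+\chi_l\,(V_j(Z_l)-M').$$
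The write performs these copies, alternating between two auxiliary registers of level $i$:

1. from the current loss to $D_0$, with $\Phi=E(Z)$;
2. from $D_l$ to $D_{l+1}$, with $\Phi=\chi_l'E(2U(y))$;
3. from $D_\ell$ to the new loss, with $\Phi=\chi'_\ell\,\mathrm{Tab}(Z_\ell)$.

Each $\Phi$ has norm at most one per register, and two derivatives $O(1)$.

The argument of $F_j$ consists of a clock $\tau$, all registers and all inputs, each with norm controlled as follows. A variable of level $i$ is divided by $b^i$. The normalized variable passes through a fixed smooth map that is the identity on the ball of radius $2$ and has range in the ball of radius $3$.

Give each level-$i$ transition a clock interval of length $b^i$. The total length is $\tau_*=\tilde O(bT)$. Put $\epsilon_*=\omega T/(2\tau_*)\ge1/\tilde O(b)$. At relative position $t\in[0,1]$ in the transition from $D$ to $D'$, define
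$$F_j=(1-s)D_j+sD'_j-\epsilon_*\tau+\mathrm{wall},\qquad s=\frac{e^{r\varphi(t)}-1}{e^r-1}.$$
This extends smoothly and periodically in $\tau$.

A term of level $i$ has $C^2$ norm $\tilde O(\sigma b^i)$ in the normalized variables, and involves no level below $i-1$. So without the wall, $F_j$ has first and second derivatives at most some $M_*=\tilde O(\sigma b)$. The wall is a sum of smooth convex radial functions, one per variable. Each vanishes at normalized norm at most $1$, and has slope $M_*+1$ beyond normalized norm $2$.

The dimension is $\tilde O(k)$. Since $\bar p^i\le G_i$ and $\|\bar q\|\le2$, we have $\bar F\ge-O(T)$, while $\bar F(0)=0$. This proves part 1 of Proposition 3.

### 4.5 What the Algorithm Sees

Count the output as one more evaluation. An evaluation decodes $\tilde O(1)$ vectors, which we call *tested*. They are registers, components of $Z_l$, and components of the first points of the sets in the chain at $Z_\ell$. In the last case the evaluation *touches* the labels $v(K)$ of the chain. The initial label is touched from the start.

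Consider an ideal run in which decoding ignores untouched labels and nothing is discarded. With probability $1-o(1)$, the grid points encountered have distinct tags. Each new set $K$ then yields new labels, whose codewords and data can be drawn at that moment.

A tested vector is independent of all codewords not yet drawn. By a union bound, all those labels have $t_v<1$ with probability $1-o(1)$. Gaussian concentration shows that the data of touched labels obey the norm bounds, and that their vectors $\mu_v$ are orthonormal up to $\tilde O(1/b)$. A round adds at most $20$ to $\bar p$, so no touched record is discarded or clipped. Hence the real and ideal runs agree with probability $1-o(1)$.

The *parents* of a touched label are the labels decoded by its rule. Their weights are $\lambda$, multiplied by $\kappa_1$ or $1-\kappa_1$ at a Commit. Walk backwards from $v$ with these probabilities, stopping at the initial label or at $\bot$. The walk passes at most one Play per round.

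Let $a_u(v)$ be the expectation of the input that the walk plays on the level-0 label $u$, counted as zero if there is none. Then $\sum_u\|a_u\|\le10T$ and $\sum_u\|a_u\|^2\le100T$. Write $\approx$ for equality up to $\mathrm{poly}(b)\eta$. The rules give $Y_j(v)\approx\sum_u\alpha_{j,u}\langle a_u,z_{j,u}\rangle$. Define
$$\Gamma(v)=\sum_u\langle a_u,\mu_u\rangle,\qquad \mathcal E_j(v)=\sigma\sum_u\alpha_{j,u}\langle a_u,\zeta_{j,u}\rangle .$$

No rule or cost lets one member's entries affect another's. Let $S_u=\{j\in S:\alpha_{j,u}=1\}$, which is determined before the data of $u$ are drawn. The ideal run, including every $a_u(v)$, depends on these data only through $(z_{j,u})_{j\in S_u}$.

These observations are independent of $\zeta_{j,u}$ for $j\notin S$. A covariance computation shows that they are also independent of
$$\mu_u-\sigma^{-1}\sum_{j\in S_u}\zeta_{j,u},$$
whose coordinates have variance at most $(1+N)/k$. Condition on the observations and all other randomness of the run, and apply Gaussian tail bounds. With probability $1-o(1)$, every touched $v$ satisfies
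$$\sigma\Big|\sum_u\langle a_u,\zeta_{j,u}\rangle\Big|=\tilde O(1/b)\quad(j\notin S),\tag{1}$$
$$\Gamma(v)\le\sigma^{-2}\sum_{j\in S}\mathcal E_j(v)+\tilde O(\sqrt T).\tag{2}$$

We work on these events, and on the event that the rounding in Lemma 4(b) does not fail. Together they have probability at least $0.9$. From now on, labels are touched and decoded vectors are tested.

### 4.6 Invariants of the Game

The *spread* of a field is the difference between its largest and smallest values over unseen members.

**Lemma 6.**

*(a) Let $v$ be non-void of level $i<J$. Let $v'$ be a level-$(i+1)$ label of the Spawn that began its run, with $\mathrm{par}(v)\cap\mathrm{own}(v')\ne\emptyset$. Then $(o,Y-p)(v)\approx(h,Y)(v')$. A non-void label of level $J$ has $o=0$ and $Y\approx p$.*

*(b) If $j$ is intact in $v$, it is intact in all parents of positive weight, and $\bot$ has weight zero. Hence $Y_j\approx\Gamma+\mathcal E_j$. Unless $v$ was written by Play, also $|Y_j-C|\le H+\frac12$.*

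*(c) If $o_j(v)<H_w$ for all unseen $j$, then $g(v)$ has spread at most $1$. The same holds for a decoded register with $o_j\le H-1$ for all unseen $j$.*

*Proof.* We use induction on the write number. Consecutive thresholds $H_w$ differ by $\sqrt\eta$, which absorbs every $\approx$.

(a) In a non-void decoded register, $\lambda_\bot=0$. The labels of positive weight are non-void, and their sets $\mathrm{par}$ intersect pairwise. Intersecting tag sets come from intersecting sets $K$, whose records agree within $O(\eta)$. So these labels agree on $(o,Y-p)$.

The claim holds for a newly spawned label. Rewriting, Play and Center preserve $(o,Y-p)$. So does Commit when $\kappa_1=0$. If $\kappa_1>0$ and the result is non-void, both registers are non-void and $P^{i-1}<1$. Then $Y^{i-1}-p^{i-1}\approx Y^i$, so $Y-p$ is again preserved. Each write adds $O(\eta)$ to the error, and a Commit also adds the error of its subrun. The total is $\mathrm{poly}(b)\eta$.

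(b) Intactness excludes void registers among those of positive weight. Each parent's $g_j$ is at most the decoded $g_j$, and its $o_j$ agrees with the decoded $o_j$ by (a). No rule lowers $h_j$. At a Commit with $\kappa_1>0$, the new $g_j$ is also at least $g_j^{i-1}$ and $HP^{i-1}$. So $P^{i-1}<1$, and (a) bounds $o_j^{i-1}$ by $h_j^i$ up to $\approx$. This proves the first claim.

Center enforces $|Y_j-C|<H$ for intact $j$, up to rounding. Spawn and Commit take convex combinations. This proves the last claim.

(c) Maxima and averages do not increase a bound on spread. In a non-void register, every label of an unbroken $\mathcal A$ is either void or has nearly the decoded $o$, by (a). So decoding preserves the bound. Only Center and Commit change $g$.

If some unseen member already has decoded $g_j\ge H_w$, raising warnings within $[0,H]$ increases the spread by at most $H-H_w$. Suppose otherwise. At Center, all unseen members are then intact in the parents. By (b) and (1), the new warnings have spread $\tilde O(1/b)$. At Commit, either $\max\{g^{i-1},HP^{i-1}\}\equiv H$, or (a) shows that the induction hypothesis applies to $g^{i-1}$.

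The spread is therefore at most $\tilde O(1/b)+\mathrm{poly}(b)\sqrt\eta\le1$. ∎

A live level $i$ is *flagged* if $u_j^i=0$ for every unseen $j$. During a write, we read the registers being copied from $Z_l$.

**Lemma 7.** *Suppose no live level is flagged. For each live $i$ and unseen $j$, we have $HP^i<2i+2$ and $g_j^i<2i+3$. Moreover $\lambda_\bot=0$, and $j$ is intact in every label of positive weight.*

*Proof.* Proceed downwards from level $J$, where $o=0$. Since level $i$ is not flagged, $HP^i<2i+2$, and some unseen member has $g_j^i<2i+2$. So the register is non-void and $P^i<1$. Lemma 6(a) and the levels above give $o_j^i\le2J+3+o(1)$ for all unseen $j$. Lemma 6(c) then gives $g_j^i<2i+3$. Both bounds are below $H-1$. ∎

The gap between the thresholds of $\psi_{i-1}$ and $\psi_i$ is essential. It ensures that an unseen member is charged at a Commit only when some level is already flagged, so that undoing the run is affordable.

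**Lemma 8.** *If all unseen members are intact in $v$, then $\bar Y(v)\le\omega T/4$.*

*Proof.* Fix $j\in S$. Stop the backward walk at the first Play, with input $a$ on label $u$, such that $\alpha_{j,u}=1$. By the Markov property,
$$\mathcal E_j(v)=\mathbb E\big[\mathcal E_j(u)+\sigma\langle a,\zeta_{j,u}\rangle\big],$$
where the bracket is zero if there is no such Play.

At $u$, member $j$ and all unseen members are intact. Lemma 6(b) and (1) give $|Y_j-C|\le H+\frac12$ and $|\Gamma-C|\le H+1$ there. So $\mathcal E_j(u)\le2H+2$.

Use the same walk for all $j\in S$, and let $n_t$ of them stop in round $t$. By the operator norm bound, their second terms sum to at most $\sum_t20\sigma\sqrt{n_t}\le20\sigma\sqrt{T|S|}$. Now (2) gives
$$\Gamma(v)\le\frac{(2H+2)|S|}{\sigma^2}+\frac{20\sqrt{T|S|}}\sigma+\tilde O(\sqrt T)=O(T/b)+\tilde O(\sqrt T).$$
Whenever $a_u\ne0$, the average of $\alpha_{j,u}z_{j,u}$ is within $2/b^2+2/\sqrt T$ of $\mu_u$. So $\bar Y(v)$ obeys the same bound. Since $T\ge b$, this is $o(\omega T)$. ∎

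### 4.7 The Output Is Not Stationary

**Lemma 9.** *Suppose the output lies in a level-$i$ transition from $D$ to $D'$, and its normalized variables $z$ each have norm at most $2$. Let $\Delta=\bar D'-\bar D$. One can move at most two variables of level at most $i$ into the unit ball, obtaining $z^*$, so that:*

- *$\bar D$ and $\bar D'$ are convex in the moved variables;*
- *$\bar D(z^*)\le\bar D(z)$;*
- *$\Delta(z^*)\le\tilde O(b^{i-2})$.*

*Proof.* Decreasing $W_{i'}$ never raises a loss. If level $i'$ is flagged, it lowers $\bar L$ by at least half the decrement.

*Inputs.* We move the input. The loss $D$ does not depend on it, and each cost is convex in it.

- **Play.** If a level is flagged, take $a=0$, and the decrement pays the fee. Otherwise, Lemma 7 puts $\bar q$ within $O(b^{-1/2})$ of a convex combination of $O(r^4)$ nearly orthonormal vectors. So $\|\bar q\|^2=\Omega(r^{-4})$. Taking $a=\bar q/2$ gives $\Delta\le\omega-\|\bar q\|^2/4<0$.
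- **Center.** If level 0 is flagged, take $c=0$. Only $S$ contributes, so $\Delta=O(b^{-2})$. If a higher level is flagged, take $c=0$ and use the decrement. Otherwise, Lemmas 6(b) and 7 and (1) give $|\Gamma-C|\le H+16$ in every label of positive weight. So no unseen member is clipped, and the $y_j$ have spread $\tilde O(1/b)$. Take $R_0c$ equal to one of these unseen values. Then $\Delta\le\tilde O(b^{-2})$.
- **Commit.** If a level is flagged, take $\kappa=1$. The refund of $W_{i-1}$, or the decrement, pays $16G_{i-1}$. Otherwise take $\kappa=0$. By Lemma 7, both $\psi_i$ terms vanish for unseen members, so $\Delta\le32W_i/b^2$.

*Reset.* Take $z^*=z$. If level $J$ is flagged, then $\bar L\ge\omega T-G_J+16G_J$. Otherwise Lemmas 6(a), 7 and 8 give $\bar p^J\le\omega T/2$. In both cases $\Delta\le0$.

*Copies.* In the third transition take $z^*=z$, where $\Delta\le0$. In the first two, set $Z'=\Phi$. It remains to compare the new loss at $\Phi$ with the old loss.

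They are equal for the initial write and for the copy to $D_0$. Consider a copy out of $D_l$. If $\chi_l=0$, the old loss is $L^>+M'$, which bounds the new one. If $\chi_l>0$, then $\chi'_l=1$, and the old loss is at least $L^>+V(Z_l)$. For $l<\ell$, this is exactly the new loss.

Now let $l=\ell$ and $Z=Z_\ell$. Decoding $\mathrm{Tab}(Z)$ sees only the labels of the chain. One of them has $t_v\ge6$, so $\bot$ is absent. The linear fields equal the output of the rule at $Z$, up to $O(\eta)$. A newly spawned level has $u\equiv1$, because the sets in a chain intersect.

If the old level-$i$ register is void, its penalty is already maximal. Otherwise, each new label copies $\mathrm{par}$ from a label that always belongs to the old $\mathcal A^i$. So the new $\mathcal A^i$ is never broken, and $P^i$ does not increase. Up to negligible error, the loss therefore rises by no more than the rule prescribes.

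- **Spawn** changes nothing, and **Play** lowers the loss by $\|a\|^2$.
- **Center** raises the penalty of $j$ by at most $W_0u_j^0\min\{1,(Y_j-C-R_0c)^2\}$. If no level is flagged, the removed cost covers this for unseen $j$. If level 0 is flagged, it is zero for unseen $j$. If a higher level is flagged, the decrement covers it. The members of $S$ contribute $O(b^{-2})$.
- **Commit** loses payoff $(1-\kappa_1)\bar p^{i-1}\le16G_{i-1}\kappa^2$. It raises the level-$i$ penalty only if $\kappa<3/4$, and then by at most $W_i(\psi_i(g_j^{i-1})+\psi_i(HP^{i-1}))$. The removed cost covers both, and its refund cancels the departing level-$(i-1)$ penalty. ∎

*Proof of Proposition 3, part 2.* Suppose $\|\nabla\bar F\|\le b^{-2}$ at the output. The wall forces all normalized variables to have norm below $2$, so Lemma 9 applies. The wall is convex and vanishes on the moved variables at $z^*$. By convexity,
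$$s\Delta(z)\le\bar F(z)-\bar F(z^*)+s\Delta(z^*)\le5b^i\|\nabla\bar F\|+\tilde O(b^{i-2})=\tilde O(b^{i-2}).$$
Moreover $0\le\partial_\tau s\le\tilde O(b^{-i})(s+e^{-r})$ and $|\Delta|\le\mathrm{poly}(b)$. Hence
$$\partial_\tau\bar F=\Delta\,\partial_\tau s-\epsilon_*\le\tilde O(b^{-2})-\epsilon_*<-b^{-2},$$
which is a contradiction. ∎

## 5 Proof of Theorem 2

SPIDER (Fang et al., 2018) gives $O(\epsilon^{-3})$ samples. Its batches have size $\Omega(1/\epsilon)$, so they can be split evenly among the agents. It remains to treat smaller dimensions.

**Assumption 1, $d\le1/\epsilon$.** Take a lattice of spacing $\epsilon/(100\sqrt d)$ in a ball of radius $O(1/\epsilon)$. It has $\exp(\tilde O(d))$ points. Draw $\tilde O(d)$ groups of $O(\epsilon^{-2})$ samples, each split evenly among the agents.

By the inequalities of Chebyshev and Hoeffding, with probability $0.9$, a majority of the group gradients are within $\epsilon/30$ of $\nabla f$ at every lattice point. Any group gradient within $\epsilon/15$ of a majority then has error at most $\epsilon/10$. Run gradient descent with these estimates, rounding to the lattice, until the estimate has norm at most $0.9\epsilon$. This takes $O(\epsilon^{-2})$ steps, of total length $O(1/\epsilon)$.

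**Assumption 2, $d\le\epsilon^{-3}$.** Draw pools $l=0,\dots,l_*$ of $m$ samples each, split evenly among the agents. Let $\mathbb E_l$ be the mean over pool $l$, and $\mathsf P$ the population mean. Put $K=m^2$, $\nu_l=2^lC\sqrt{\log m}$ and $\eta_l=1/(m\nu_l^2)$, where $C$ is a large constant. Choose $l_*=O(\log m)$ with $\nu_{l_*}\ge m^2$.

We answer $K$ adaptive queries $q_t$, each mapping samples to the unit ball. Maintain functions $v_l$ on samples, initially zero, and put $w_l=1+\mathrm{clip}_{[-1,1]}(v_l)$. At step $t$, release and update
$$y_l^t=\mathbb E_l[w_lq_t]+\mathcal N(0,\nu_l^2I),\qquad v_l\leftarrow v_l+\eta_l\langle y_{l+1}^t-y_l^t,q_t\rangle\quad(l<l_*).$$
Let $\beta_l^t=\mathbb E_l[w_lq_t]-\mathsf Pq_t$.

**Lemma 10.** $K^{-1}\sum_t\mathbb E\|\beta_0^t\|^2=O(\log m/m)$.

*Proof.* Let $h$ be the Huber function, with $h(0)=0$ and $h'=\mathrm{clip}_{[-1,1]}$. Put $\Psi=\mathbb E_l[v_l+h(v_l)]-\mathsf Pv_l$. Since $\mathbb E\langle y_{l+1}^t-y_l^t,q_t\rangle^2\le21\nu_l^2$, the expected increment of $\Psi$ is at most
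$$\eta_l\mathbb E\langle\beta_{l+1}^t-\beta_l^t,\beta_l^t\rangle+11\eta_l^2\nu_l^2\le\tfrac{\eta_l}2\mathbb E\big(\|\beta_{l+1}^t\|^2-\|\beta_l^t\|^2\big)+11\eta_l/m.$$

Replace one sample $\xi$ of pool $l$ by an independent copy. Each conditional mean shifts by at most $4/m$. So the likelihood ratio $R$ of the transcript satisfies $\mathbb ER=1$ and $\mathbb ER^a\le e^{8a(a-1)/\nu_l^2}$ for $a\ge1$.

By exchanging the two copies, the final $\mathbb E\Psi$ is the pool average of $\mathbb E[h(v_l(\xi))-(R-1)v_l(\xi)]$. This is at least
$$-\tfrac12\mathbb E(R-1)^2-\mathbb E[(R-2)_+|v_l(\xi)|]\ge-O(\nu_l^{-2}).$$
The last step uses Cauchy–Schwarz, with $\mathbb E(R-2)_+^2\le4e^{-c\nu_l^2}$ and $\mathbb Ev_l(\xi)^2\le21m^2/\nu_l^2$. Summing the increments gives
$$\sum_t\mathbb E\|\beta_l^t\|^2\le\sum_t\mathbb E\|\beta_{l+1}^t\|^2+O(m).$$
Replacing all of pool $l_*$ changes the law of the transcript by at most $1/m$ in total variation, by Pinsker's inequality. Thus $\mathbb E\|\beta_{l_*}^t\|^2\le5/m$. Summing over $l$ finishes the proof. ∎

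Now use the momentum recursion of DoCoM on the reused data. Let $\alpha=100/(\epsilon K)$, $x^0=x^1=0$ and $g^0=0$. On a sample of agent $i$, put
$$q_t(\xi)=\frac{\nabla f_i(x^t;\xi)-(1-\alpha)\nabla f_i(x^{t-1};\xi)}{2\alpha},$$
and update
$$g^t=(1-\alpha)g^{t-1}+2\alpha y_0^t,\qquad x^{t+1}=x^t-\frac{\alpha g^t}{\max\{\|g^t\|,\epsilon/100\}}.$$
Assumption 2 gives $\|q_t\|\le1$. The error $e^t=g^t-\nabla f(x^t)$ satisfies $e^t=(1-\alpha)e^{t-1}+2\alpha\beta_0^t+\mathcal N(0,4\alpha^2\nu_0^2I)$. Smoothness gives
$$f(x^{t+1})\le f(x^t)-\alpha\big(\|\nabla f(x^t)\|-2\|e^t\|-\epsilon/100-\alpha\big).$$
Therefore
$$\frac1K\sum_t\mathbb E\|\nabla f(x^t)\|\le\frac{4\epsilon}{100}+\alpha+\tilde O\Big(\frac1{\sqrt m}+\frac{\sqrt{d/\epsilon}}m\Big).$$
This is at most $\epsilon/4$ for some $m=\tilde O(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$, so a random iterate succeeds. The number of queries is $\tilde O(m^3)$. ∎

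**Decentralized Implementation.** These methods need only network averages and broadcasts. CHOCO-Gossip (Koloskova et al., 2019) computes them at a linear rate, on any connected graph and with any contractive compressor. For the first two methods, one agent chooses each iterate on a fine lattice, and the others recover it by rounding. The last method consists of finitely many Lipschitz operations once the Gaussian noise is bounded, so sufficiently accurate gossip changes its output negligibly.

## 6 Conclusion

For algorithms with polynomially many value and gradient queries, we have determined the sample complexity of non-convex stationarity in every dimension, up to $\epsilon^{-o(1)}$. In this sense, the leading $\epsilon^{-3}$ term of DoCoM is optimal under its own assumptions once $d\ge1/\epsilon$, even against methods that reuse their data. It remains open whether unlimited queries can improve on these bounds, and whether the $\epsilon^{-o(1)}$ gap can be made logarithmic.

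## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM*, 2016.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.
- A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
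- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM*, 2022.
- D. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- R. Islamov, Y. Gao, S. Stich. Towards faster decentralized stochastic optimization with communication compression. arXiv:2405.20114, 2024.
- A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.
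- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. *NeurIPS*, 2022.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- R. Xin, U. Khan, S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. *ICML*, 2021.
- C.-Y. Yau, H.-T. Wai. DoCoM: Compressed decentralized optimization with near-optimal sample complexity. *TMLR*, 2023.
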